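# Exact Equilibria at the Hub of a Tree: PPAD-Hard with One Three-Action Player, in CLS with Two Actions and Succinct Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the step of TreeNash at which a hub must reconcile the messages of its subtrees. Suppose first that the hub has two actions and that each of its arbitrarily many neighbors supplies a breakpoint policy, possibly exponentially long, in the form of a circuit. We show that finding an exact equilibrium is then in CLS. It follows that the computational Jordan curve problem is in CLS, which answers a question of Hollender, Maystre and Risse. We then show that one additional action has a drastic effect. Computing an exact equilibrium of an explicitly given graphical game on a tree of bounded degree and pathwidth is PPAD-hard even if a single player has three actions and every other player has two. The same games are PPAD-complete at exponentially small error. Earlier hardness results for trees used twenty actions per player. The case in which every player has two actions and no policies are supplied remains open.

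## 1 INTRODUCTION

Kearns et al. [2001] introduced graphical games together with TreeNash, a message-passing algorithm for two-action games on trees. Its exact version takes exponential time. Elkind et al. [2006] showed that a proposed polynomial-time variant [Littman et al., 2001] is incorrect. They solved paths and cycles, and proved that on trees even a pruned message, called a *breakpoint policy*, can need exponentially many segments. Deligkas et al. [2020] proved PPAD-hardness for polymatrix games on trees with twenty actions per player. Most recently, Lucca et al. [2026] studied the geometry of the messages on paths, stars and caterpillars.

Our starting point is the star algorithm of Lucca et al., which plots the hub's payoff difference against the hub's own strategy and looks for a sign change. Their spokes are leaves, so each message has at most three segments. We ask what happens when the spokes are subtrees with exponentially long messages. The answer depends on the number of actions of the hub.

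**Two actions.** Suppose that each spoke supplies a breakpoint policy as a circuit. We show that an exact equilibrium can be found in CLS = PPAD ∩ PLS (Theorem 1). The problem is therefore not PPAD-hard unless PPAD ⊆ PLS. With two spokes it contains the Jordan curve problem, which Adler et al. [2016] placed in PPAD. Hollender et al. [2026] proved that problem hard for UEOPL, a subclass of CLS, and asked whether it lies in PLS. It does (Corollary 1).

**Three actions.** If the hub alone has a third action, the problem is PPAD-hard, even for explicitly given games (Theorem 2). This is the smallest possible enlargement of the action sets in the model of Kearns et al. Unlike the games of Deligkas et al., ours are not polymatrix.

Neither theorem classifies two-action trees in general, because we do not know how to compute succinct policies for arbitrary subtrees.

We use several known ideas. The parity argument in Lemma 2 is that of the mountain climbing theorem [Goodman et al., 1989]. Lemma 3 is the counterexample method of Buss and Krajíček [1994]. Nguyen and Cook [2012] gave weak-arithmetic proofs of the Jordan curve theorem for simple curves. Copying a strategy by matching pennies is standard [Daskalakis et al., 2009]. Drawing an End-of-Line graph in the plane goes back to Chen and Deng [2009], and making that graph locally computable to Rubinstein [2016]. The new ingredients are the anchored search of Section 3, the reflection gadget of Section 4, and the product field of Section 5.

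## 2 PRELIMINARIES

In a graphical game, a player's payoff is a table of rationals indexed by the actions of the player and its neighbors. We identify the mixed strategy of a two-action player with its probability $p$ of playing 1. Its *gain* $\Delta$ is the expected payoff of action 1 minus that of action 0. Any rational multilinear polynomial in the neighbors' strategies can be realized as a gain.

**Definition 1 (Equilibria).** A profile is an *$\varepsilon$-well-supported equilibrium* if every action played with positive probability pays within $\varepsilon$ of the player's best action. For two actions, this means that $p>0$ implies $\Delta\ge-\varepsilon$ and $p<1$ implies $\Delta\le\varepsilon$. The case $\varepsilon=0$ is an exact *mixed-strategy Nash equilibrium* (MSNE).

We use three published results.

- End-of-Line is PPAD-complete [Papadimitriou, 1994]. Its input consists of circuits for the successors and predecessors in a directed graph with in- and out-degrees at most one, together with a known source. The task is to find another vertex with exactly one incident edge.
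- Finding an $\varepsilon$-well-supported equilibrium of a bounded-degree graphical game, with $\varepsilon>0$ given in binary, is in PPAD [Daskalakis et al., 2009].
- CLS = PPAD ∩ PLS [Fearnley et al., 2023].

### MESSAGES AND THEIR SIZE

The *best response policy* of a subtree with root $U$ and parent $V$ is the set of pairs $(v,u)$ such that $U$ plays $u$ in some equilibrium of the subtree when $V$ plays $v$. A *breakpoint policy* is a rectilinear path in this set from $v=0$ to $v=1$.

Best response policies are already large on caterpillars. Take a spine $B_0,A_1,B_1,\dots,A_r,B_r,A_{r+1}$. Give each spine player a leaf that prefers 1 when that player's strategy exceeds $1/2$ and prefers 0 when it is below $1/2$. Write $c$ for the strategy of the player's own leaf. Let the gains of $B_0$, $A_j$ and $B_j$ be

$$\tfrac12-c,\qquad 3b_j-b_{j-1}-2c,\qquad a_{j+1}-3a_j+2c .$$

For every $\sigma\in\{0,1\}^r$ and $a_{r+1}\in[1/4,3/4]$, the values
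$$b_0=\tfrac12,\qquad b_j=\tfrac13(b_{j-1}+2\sigma_j),\qquad a_j=\tfrac13(a_{j+1}+2\sigma_j)$$
extend to an equilibrium of the subtree rooted at $B_r$. Its message therefore has horizontal segments at $2^r$ distinct levels, and these persist under small perturbations of the payoffs. This conflicts with the message-size bounds behind Theorems 7 and 8 of Lucca et al. [2026], which we do not use. It also motivates compressed messages.

**Definition 2 (Succinct star).** For each spoke $i\in[k]$, a circuit computes rationals $v_i(0),\dots,v_i(\ell)$ and $u_i(1),\dots,u_i(\ell)$ in $[0,1]$ from their indices, with $v_i(0)=0$ and $v_i(\ell)=1$. The policy of spoke $i$ is a path. Its $t$-th horizontal segment runs from $v_i(t-1)$ to $v_i(t)$ at level $u_i(t)$, and consecutive horizontal segments are joined by vertical ones.

The hub's gain $\Delta(u_1,\dots,u_k)$ is multilinear and can be evaluated in polynomial time. For example, it may be given by a table or in polymatrix form.

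An *MSNE* consists of $v$ and a point $(v,u_i)$ on each policy, with the index of its segment, such that $v$ is a best response to $(u_1,\dots,u_k)$.

The policies may intersect themselves, and we make no genericity assumption.

## 3 STARS WITH A TWO-ACTION HUB

We first remove the geometry. We then show that an obstruction called a conflict can be pushed downward one level at a time. Finally, we show how to skip exponentially many levels at once.

### 3.1 FROM POLICIES TO STRANDS

An instance of *Climbers* has $k$ curves with vertices $0,\dots,\ell$. Their integer heights $z_i(t)$ are given by circuits. We have $z_i(0)=0$ and $z_i(\ell)=Z$, and all other heights are distinct and lie in $(0,Z)$. *Strand* $t$ joins vertices $t-1$ and $t$, and *spans* the heights between them.

A circuit $F:[\ell]^k\to\{0,1\}$ colors the tuples of strands, with $F(1,\dots,1)\ne F(\ell,\dots,\ell)$. A *solution* is a vertex $t$ of a curve $i$, with $0<t<\ell$, together with one strand spanning $z_i(t)$ on every other curve, such that replacing strand $t$ by strand $t+1$ on curve $i$ changes the color.

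**Lemma 1.** *Finding an MSNE of a succinct star reduces to Climbers.*

*Proof.* Order the inner vertices lexicographically by $(v_i(t),i,t)$. Distinct ratios of $b$-bit integers differ by at least $2^{-2b}$, so this order is realized by computable integers $z_i(t)$ of polynomial length. Put $F(e)=1$ if $\Delta(u_1(e_1),\dots,u_k(e_k))>0$, and $F(e)=0$ otherwise.

If $F(1,\dots,1)=0$, there is an MSNE at $v=0$. If $F(\ell,\dots,\ell)=1$, there is one at $v=1$. Otherwise, take a solution of Climbers and put $v=v_i(t)$. The chosen horizontal segments of the other spokes all reach $v$. Along the vertical segment of spoke $i$, the gain is affine, positive at one end and nonpositive at the other. Its zero is a rational MSNE. □

**Lemma 2.** *Climbers is in PPAD.*

*Proof.* Consider the tuples whose strands span a common open interval. Each endpoint of that interval, other than $0$ and $Z$, is the height of a unique vertex. Switching strands at that vertex gives a neighboring tuple.

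Traverse a tuple upward if an even number of its strands descend, and downward otherwise. The parity changes exactly at turning vertices, so neighboring tuples are oriented consistently. Keep only the tuples with the color of $(1,\dots,1)$. That tuple has no predecessor, and every other missing neighbor gives a solution. □

### 3.2 SEARCHING WITH UNRELIABLE ANSWERS

A *query* specifies a set of polynomial-length strings, with a polynomial-time membership test and cost function. An *answer* is either a member of the set or "none", which has infinite cost. A member of smaller cost *refutes* the answer.

**Lemma 3.** *Suppose that a polynomial-time algorithm asks queries and, whatever the answers, outputs either a solution or a refutation of one of the answers. Then the search problem is in PLS.*

*Proof.* A state of the local search is a list of strings. Run the algorithm with the $j$-th string as the $j$-th answer, reading non-members as "none". Order states lexicographically by the costs of their answers, padded to a fixed length.

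If the run refutes answer $j$, replace the $j$-th string by the refutation. The first $j$ queries and the first $j-1$ answers are unchanged, and the $j$-th cost drops. So at a local optimum the run outputs a solution. □

A *level* is a half-integer $y\in(0,Z)$, so no vertex lies on a level.

**Definition 3 (Valleys and conflicts).** A *valley* of curve $i$ at level $y$ is a triple $(p,q,\mu)$ with $p\le\mu\le q<\ell$, such that $z_i(q+1)>y$ and either $z_i(p-1)>y$ or $p=\mu=0$.

- Its *floor* is $z_i(\mu)$.
- Its *exits* are strand $q+1$ and, if $p>0$, strand $p$.
- A *flaw* is an index $t\in[p,q]$ with $z_i(t)\notin[z_i(\mu),y)$.

Choose a valley and one of its exits $e_i$ on every curve. If all floors are $0$, let $\hat e=(1,\dots,1)$. Otherwise, obtain $\hat e$ from $e$ by switching to the other exit of the valley with the highest floor. The choice is a *conflict* if $F(e)\ne F(\hat e)$.

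A valley without flaws is a maximal run of vertices below $y$, with its lowest vertex marked. The algorithm cannot verify that there are no flaws. Instead it maintains the following invariant.

> (∗) Every flaw of a valley that the algorithm has formed refutes one of the answers received.

Whenever it forms a valley, the algorithm reads the heights of $p-1,p,\mu,q,q+1$, where these exist. It tests all vertices read against all answers received, and halts if it finds a refutation. We may therefore assume that **no vertex it has read is a flaw or refutes an answer**. This has two consequences.

1. At level $1/2$ the only valleys are $(0,0,0)$, so there is no conflict.
2. Two valleys of one curve at one level that share an index are equal. If $p<p'$, then $p'-1$ would be a flaw of the first valley. The right ends agree for the same reason, and each floor is at least the other.

### 3.3 DESCENDING ONE LEVEL

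**Lemma 4.** *From a conflict at level $y+1$, where $y\ge1/2$, the algorithm can find in polynomial time a solution, a refutation, or a conflict at level $y$ whose valleys lie inside the given ones. Invariant (∗) is preserved.*

*Proof.* Let the valleys be $V_1,\dots,V_k$. Ask for a vertex of height $z=y+1/2$ in one of them. If the answer is "none", the same data form a conflict at level $y$, and any new flaw refutes that answer.

Suppose the answer is vertex $t$ of $V_i=(p,q,\mu)$. Heights are distinct, so the other valleys remain valleys at level $y$ and acquire no new flaws. Their exits span $z$. Hence, with exits chosen on the other curves, replacing strand $t$ by strand $t+1$ on curve $i$ either preserves the color or gives a solution. We call this the *crossing move*.

If $p=q=t$, then $V_i$ has the highest floor and its exits are $t$ and $t+1$. The conflict is itself a solution.

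Otherwise, read the neighbors of $t$ in $[p,q]$. They lie below $y$, so $\mu\ne t$. Deleting $t$ leaves one or two nonempty intervals. The interval containing $\mu$ keeps it as its mark. For the other interval, if there is one, ask for its lowest vertex and use that as the mark. These are valleys at level $y$. A flaw in either is a flaw of $V_i$ or refutes the last answer, so (∗) holds. The smaller of their floors is $d=z_i(\mu)$.

If there is one interval, the floors are unchanged and one exit has changed by a crossing move. So either we find a solution or the conflict persists.

Suppose there are two intervals, $V'$ on the left and $V''$ on the right. Strand $t$ is an exit of $V'$ and strand $t+1$ is an exit of $V''$. Their remaining exits are those of $V_i$. Let $d^*$ be the highest floor on the other curves, with $d^*=0$ if $k=1$. If $d^*>0$, let $j$ be the curve that attains it. Fix the exits on all curves except $i$ and $j$ as in the given conflict.

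Only a constant number of tuples remain, and the algorithm inspects them all. Suppose it finds neither a solution nor a conflict at level $y$. We show that the given conflict has $F(e)=F(\hat e)$, a contradiction.

*Case 1: $d>d^*$.* Both new floors exceed $d^*$, so the two exits of $V'$ give equal colors, and so do the two exits of $V''$. The crossing move links $V'$ to $V''$. Hence the two exits of $V_i$ give equal colors.

*Case 2: $d<d^*$.* Call a strand of curve $i$ *neutral* if, with that strand in place, switching the exit of $V_j$ preserves the color. One of $V',V''$ has floor $d$, so its exits are neutral. By the crossing move, both $t$ and $t+1$ are neutral.

If the other interval has floor below $d^*$, its exits are neutral for the same reason. If its floor is above $d^*$, its two exits give equal colors for each exit of $V_j$, and one of them is $t$ or $t+1$. So both are again neutral. In particular, $e_i$ is neutral.

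*Case 3: $d=d^*=0$.* Now $V'$ contains vertex $0$, so its exit $t$ gives the color of $(1,\dots,1)$. By the crossing move, so does $t+1$. The floor of $V''$ is positive, so its other exit, which is $e_i$, gives that color as well. □

### 3.4 ANCHORS AND FINAL ACCOUNTING

Applying Lemma 4 repeatedly would take exponentially many steps and accumulate exponentially many answers. We avoid this by fixing one vertex on each curve. These vertices determine the valleys at every level, which makes binary search possible.

**Lemma 5.** *From a conflict, the algorithm can find in polynomial time a solution, a refutation, or a conflict in which every valley lies inside its predecessor and some valley has at most half as many indices. Invariant (∗) is preserved.*

*Proof.* Let the conflict have level $y$ and valleys $(p_i,q_i,\mu_i)$. Read the *anchors* $m_i=\lfloor(p_i+q_i)/2\rfloor$. We *test* a level $y'<y$ as follows.

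1. The test fails if some anchor is above $y'$.
2. On each curve, ask for the nearest vertex above $y'$ on each side of $m_i$, within $[p_i-1,q_i+1]$. Then ask for the lowest vertex strictly between them. An unrefuted "none" can occur only on the left and only when $p_i=0$, and then the interval starts at $0$. This forms a valley containing $m_i$ whose flaws refute these answers.
3. Ask for exits that make these valleys a conflict. The test succeeds if the answer supplies them.

Count level $y$ as a success and level $1/2$ as a failure. Binary search finds a success at some level $y'+1$ and a failure at $y'$. Apply Lemma 4 at $y'+1$. Unless we are done, we obtain a conflict at level $y'$, and consequence 1 shows that $y'\ne1/2$.

Suppose that every valley of this conflict contains its anchor. The anchors have been read, so they lie below $y'$, and the test at $y'$ reached its third step. By consequence 2, the valleys formed in that test are those of our conflict. Our exits therefore refute the answer "none".

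Otherwise, some valley misses its anchor and has at most half as many indices as its predecessor. □

**Theorem 1.** *Finding an exact MSNE of a succinct star with a two-action hub and any number of spokes is in CLS.*

*Proof.* At level $Z-1/2$, the valleys $(0,\ell-1,0)$ have no flaws, and their exits form a conflict. Apply Lemma 5 repeatedly. The product of the valley sizes starts at $\ell^k$ and at least halves each time. So within $k\log_2\ell+1$ rounds we obtain a solution or a refutation. By Lemma 3, Climbers is in PLS. Lemmas 1 and 2 complete the proof. □

In the Jordan curve problem, circuits give the successive points of two unit-step paths in a square grid. The red path runs from the bottom left corner to the top right, and the blue path from the top left to the bottom right. The task is to find times at which they occupy the same point. We may assume that the circuits describe valid paths [Hollender et al., 2026, Section 2.2].

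**Corollary 1.** *The Jordan curve problem is in CLS.*

*Proof.* Scale the grid to $[1/3,2/3]\times[0,1]$ and extend both paths horizontally to $v=0$ and $v=1$. Use them as two policies, with gain $u_{\rm blue}-u_{\rm red}$. The gain is $1$ for $v<1/3$ and $-1$ for $v>2/3$, so every MSNE is a common point of the original paths. Two intersecting unit grid steps share an endpoint. □

The Jordan curve problem is UEOPL-hard [Hollender et al., 2026, Theorem 4.1]. The same reduction therefore shows that succinct stars are UEOPL-hard.

## 4 COMPUTING FUNCTIONS WITH TWO-ACTION TREES

We now turn to explicit games. This section shows that small two-action trees can evaluate rapidly oscillating functions of their parent's strategy. The difficulty is that every equilibrium must give the right value, including those in which many players are indifferent.

**Definition 4 (Module).** A *module* is a rooted tree of two-action players, each with at most two children. Each gain has the form
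$$\alpha\cdot(\text{parent's strategy})-q(\text{children's strategies}),$$
with $\alpha\ne0$ and $q$ multilinear. The root uses a real *input* $s$ in place of a parent's strategy. The *output* is a specified affine function of the root's strategy. We write $M(s)$ for the set of outputs over all equilibria on input $s$.

Affine changes of the input and the output need no extra players. A single player with gain $s-\theta$ outputs $H(s-\theta)$. Here $H(x)$ is $\{0\}$ for $x<0$, is $[0,1]$ for $x=0$, and is $\{1\}$ for $x>0$. Arithmetic on sets is elementwise.

### 4.1 ARITHMETIC AND INVERSION

**Lemma 6.** *Given modules $M_1,M_2$, a bounded interval $I$, and an operation $\circ\in\{+,\times\}$, two additional players give a module $M$ with $M(s)\subseteq M_1(s)\circ M_2(s)$ for all $s\in I$.*

*Proof.* Choose increasing affine maps $\phi$ and $\psi$ that send $I$ and all possible values of $z_1\circ z_2$, respectively, into $(0,1)$. Here $z_1,z_2$ are the two outputs. Add a root $U$ with a child $V$, and attach both modules to $V$ with input $\phi^{-1}(v)$. Set
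$$\Delta_U=\phi(s)-v,\qquad \Delta_V=u-\psi(z_1\circ z_2).$$
If $v<\phi(s)$, then $u=1$, which forces $v=1$, a contradiction. The case $v>\phi(s)$ is symmetric. So $v=\phi(s)\in(0,1)$, and hence $\Delta_V=0$. The output is $\psi^{-1}(u)$. □

The logarithms of the output bounds add, up to a constant, at each gate. So a formula in modules can be evaluated with coefficients of polynomial length.

**Lemma 7.** *Given a module $M$ and an interval $[a,b]$, one additional player gives a module $M^{-1}$ with the following property. If all of $M(a)$ lies above $s$ and all of $M(b)$ lies below $s$, then every $w\in M^{-1}(s)$ satisfies $w\in[a,b]$ and $s\in M(w)$.*

*Proof.* The new root outputs $w=a+(b-a)u$ and feeds $w$ to $M$. Its gain is $z-s$, where $z$ is the output of $M$. The hypotheses exclude $u=0$ and $u=1$, so $z=s$. □

### 4.2 DOUBLING BY REFLECTION

Let $T(s)=1-\operatorname{dist}(s,4\mathbb Z)$ be the *triangle wave*. The *square wave* $W(s)$ is $\{\operatorname{sign}T(s)\}$ when $T(s)\ne0$, and is $[-1,1]$ at odd integers. Both are even and have period 4.

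**Lemma 8.** *For any interval of length at most $2^n$, a module with $O(n)$ players and coefficients of polynomial length satisfies $M(s)\subseteq W(s)$ on that interval.*

*Proof.* A sum of six steps works on $[0,12]$. Let $M$ work on $[0,L]$, where $4\mid L$. We add a constant number of players to obtain a module for $[0,2L-8]$. Iterating this and translating by a multiple of 4 proves the lemma.

*Step 1: invert the wave.* Let $B\ge1$ bound the absolute values of all outputs of $M$. On $[0,L+1]$, form
$$M_1(t)=M(t)+(B+4)\bigl(1-H(t-\tfrac14)-H(t-L)\bigr).$$
Its values exceed $3$ for $t<1/4$ and lie below $-3$ for $t>L$. They lie in $W(t)$ for $1/4<t<L$. They are at least $1$ at $t=1/4$ and at most $1$ at $t=L$.

So for $u\in[-3,3]$, every $t\in M_1^{-1}(u)$ satisfies $u\in M_1(t)$ and $t\in[1/4,L]$. Moreover,
$$u>1\Rightarrow t=\tfrac14,\qquad u<-1\Rightarrow t=L.$$

*Step 2: build a switch.* On $[-4L-1,2]$, form
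$$M_2(r)=4-6H(r+4L)+4H(r+1)-6H(r-1).$$
Its successive plateaus have values $4,-2,2,-4$. For $u\in[-3,3]$, every $r\in M_2^{-1}(u)$ lies in $[-4L,1]$, and
$$-4L<r<-1\Rightarrow u=-2,\qquad |r|<1\Rightarrow u=2.$$
Also, $u=-3$ forces $r=1$, and $u=3$ forces $r=-4L$.

*Step 3: multiply and invert again.* On $[-3,3]$, form $P(u)=M_2^{-1}(u)\,M_1^{-1}(u)$. Then $P(-3)=\{L\}$ and $P(3)=\{-L\}$. For $|s|<L$, every $u\in P^{-1}(s)$ therefore satisfies $s=rt$, with $r$ and $t$ as above.

If $r=-4L$, then $|s|\ge L$. If $-4L<r<-1$, then $t=L$ and $|s|>L$. If $|r|<1$, then $t=1/4$ and $|s|<1/4$. So for $1/4<|s|<L$ we have $|r|=1$ and $t=|s|$, whence $u\in W(|s|)=W(s)$.

*Step 4: repair the center.* The module
$$1+\bigl(P^{-1}(s)-1\bigr)\bigl(H(s-\tfrac12)+H(-s-\tfrac12)\bigr)$$
lies in $W(s)$ throughout $(-L,L)$. Translating by $L-4$ gives the interval $[0,2L-8]$.

The construction uses $M$ once. The new output bound is an absolute constant, so the new coefficients have $O(\log L)$ bits. □

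### 4.3 WAVE FORMULAS

The next lemma lets us pass from exact to approximate equilibria.

**Lemma 9.** *For a module of description length $S$, one can compute $C=2^{\mathrm{poly}(S)}$ with the following property for all $\varepsilon\le1/C$. If the root plays $u$ in an $\varepsilon$-well-supported equilibrium on input $s$, then it plays some $u'$ in an exact equilibrium on some input $s'$, where $|s-s'|,|u-u'|\le C\varepsilon$.*

*Proof.* As in Kearns et al. [2001], the exact pairs $(s,u)$ form a finite union of closed axis-parallel rectangles, possibly degenerate or unbounded. To see this, fix one rectangle for each child. Then $u$ ranges over an interval, and independently $q$ ranges over an interval whose endpoints are values at corners. The best response condition cuts out at most three rectangles. A common denominator of all finite coordinates is the product of the children's denominators and a factor from the root's coefficients, so it is $2^{O(S)}$.

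We now use induction. Each child's pair $(u,u_j)$ is within $c\varepsilon$ of an exact pair $(a_j,b_j)$. Let $D$ be a common denominator for the children, and take $C>2cD$. If a multiple of $1/D$ is within $c\varepsilon$ of $u$, call it $u'$. Otherwise put $u'=u$.

Every closed interval with endpoints in $\frac1D\mathbb Z$ that contains $a_j$ also contains $u'$. So $(u',b_j)$ is an exact pair for each child. Also, $u'=u$ whenever $u\in\{0,1\}$. The root's gain has changed by at most $2^{O(S)}c\varepsilon$, so shifting $s$ by $2^{O(S)}(c+1)\varepsilon$ makes $u'$ an exact best response. □

A *wave formula* is an arithmetic formula built with $+$ and $\times$ from rational constants and leaves $T(as+b)$, with $a,b$ rational. On a bounded interval, $s$ itself is an affine function of one such leaf.

**Lemma 10.** *Given a wave formula $g$, a bounded interval $I$, and $\eta>0$ in binary, one can construct in polynomial time a module and an $\varepsilon>0$ such that, for every $s\in I$, the output in every $\varepsilon$-well-supported equilibrium is within $\eta$ of $g(s)$.*

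*Proof.* For every $w\in W(s)$ we have $T(s)=w\,(1+T(2s))/2$. This also holds at odd integers, where both sides vanish. Define
$$T_0=0,\qquad T_{r+1}(s)=W(s)\,\frac{1+T_r(2s)}2 .$$
Every value of $T_r(s)$ is within $2^{-r}$ of $T(s)$. Lemmas 6 and 8 realize $T_r$ with polynomially many players.

Substitute these modules into $g$ using Lemma 6, working on $I$ enlarged by 1 at each end. A formula of description length $S$ amplifies errors by at most $2^{O(S)}$ and is $2^{O(S)}$-Lipschitz. So a polynomial $r$ gives error $\eta/2$ in exact equilibria, and Lemma 9 supplies $\varepsilon$. □

A path with attached subtrees of pathwidth at most $w$ has pathwidth at most $w+1$. The modules for $W$, for $T_r$, and for long sums and products all have this shape. So if $g$ has constant depth when $+$ and $\times$ have unbounded fan-in, its module has bounded pathwidth.

## 5 TREES WITH ONE THREE-ACTION PLAYER

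A three-action hub chooses a point $(x,y)$ in a triangle. Each neighbor can report a function of $x$ alone or of $y$ alone, and the hub can combine a constant number of reports. We therefore need a hard vector field that is a sum of a constant number of products of univariate functions. We obtain it by multiplying a row field and a column field as complex numbers.

### 5.1 END-OF-LINE WITH FORMULAS

**Lemma 11.** *End-of-Line remains PPAD-hard on a vertex set $\{0,\dots,N-1\}$, with $N$ a power of two, source $0$ and no loops, when the presence of edges and each bit of the successor and predecessor are given by constant-depth formulas.*

*Proof.* We may assume that the source has an outgoing edge and that there are no loops. Take a circuit with $m$ gates that computes the edges incident to a vertex $u$. Let $u^j$ be the string that lists $u$, the number $j$ in unary, and the values of the first $j$ gates on input $u$, padded with zeros. Replace each edge $u\to v$ by the path
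$$(u^m,\mathrm{mid},0)\to(u^m,\mathrm{out},v^0)\to\cdots\to(u^m,\mathrm{out},v^m)\to(v^m,\mathrm{in},u^m)\to\cdots\to(v^m,\mathrm{in},u^0)\to(v^m,\mathrm{mid},0).$$
All other strings are isolated.

Validity of a string is a conjunction of local checks, because its first component records the neighbors of its vertex. Each step evaluates or erases one gate, copies a recorded name, or swaps components. All of this can be done by constant-depth formulas. The new graph subdivides the old one, so endpoints correspond. Finally, XOR all names with the name of the source. □

### 5.2 THE PRODUCT FIELD

Treat integers outside $[0,N)$ as isolated vertices. Put $D=2N$ and $\Lambda=3D$. The hub's actions $0,1,2$ correspond to the points
$$(-D,0),\qquad (D,2D),\qquad (D,-2D),$$
and its mixed strategy is the corresponding point $(x,y)$ of their triangle.

Write $s=i+t$, where $i$ is an integer nearest to $s$. We use two functions of period 1.

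- $\chi(s)$ is $1$ for $|t|\le1/8$, is $0$ for $|t|\ge3/8$, and is linear in between.
- $\tau(s)=T(4s-1)/4$. It equals $t$ for $|t|\le1/4$ and has the sign of $t$ for $|t|<1/2$. Also $|\tau|\ge1/8$ when $1/8\le|t|\le3/8$.

If $i$ has an outgoing edge, let $b_i$ be its successor and let $a_i=i$, except that $a_0=-2D$. For $y$ nearest to $i$, define the *row field*
$$R(x,y)=1-\chi(y)+\chi(y)\Bigl[(x-a_i)(x-b_i)+\mathbf i\,\frac{b_i-a_i}{\Lambda}\,\tau(y)\Bigr],$$
where $\mathbf i^2=-1$. If $i$ has no outgoing edge, put $R=1$.

If $j$ has predecessor $c_j$, then for $x$ nearest to $j$, define the *column field*
$$C(x,y)=1-\chi(x)+\chi(x)\Bigl[(y-j)(y-c_j)+\mathbf i\,\frac{c_j-j}{\Lambda}\,\tau(x)\Bigr].$$
If $j$ has no predecessor, put $C=1$. Finally, let
$$\gamma=\frac1{32\Lambda^3},\qquad \delta=\frac{\gamma^2}2,\qquad \sigma=\frac{\delta}{2\Lambda^4},\qquad f=RC+\delta .$$

An edge $i\to j$ gives $R$ zeros at $(i,i)$ and $(j,i)$, and gives $C$ zeros at $(j,i)$ and $(j,j)$. The source's first zero has been moved out of the triangle. Zeros thus coincide in pairs, except at the other endpoints of the graph. We will see that adding $\delta$ removes each pair.

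**Lemma 12.** *The real and imaginary parts of $f$ are multilinear polynomials in twelve functions. Each function is a constant-depth wave formula of polynomial size in $x$ alone or in $y$ alone.*

*Proof.* For $0<c<1$, put $Z_c(s)=\bigl(T(s-c)+T(s+c)\bigr)/(2-2c)$. This equals $1$ when $\operatorname{dist}(s,4\mathbb Z)\le c$, equals $-1$ when that distance is at least $2-c$, and is linear in between. Thus $\chi(s)=(1+Z_{1/2}(4s))/2$.

For $|s-i|\le3/8$, the binary digit of weight $2^h$ in $i+8N$ equals
$$\tfrac12\Bigl(1-Z_c\bigl(2^{1-h}\bigl(s+8N-\tfrac{2^h-1}{2}\bigr)\bigr)\Bigr),\qquad c=1-2^{-h-2}.$$
Substitute these digits into the formulas of Lemma 11, using products for conjunction and $1-z$ for negation. This gives wave formulas for $a_i$, $b_i$, $c_i$ and the edge indicators. They are exact wherever $\chi\ne0$. Hence
$$R=r_0(y)+r_1(y)\,x+r_2(y)\,x^2+\mathbf i\,r_3(y)$$
for wave formulas $r_0,\dots,r_3$. So $R$ is multilinear in the six functions $x,x^2,r_0,\dots,r_3$. Likewise, $C$ is multilinear in six further functions. □

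The *box* at an integer point is the set of points within $1/8$ of it in each coordinate. A *terminal box* is the box at $(i,i)$, where $i\ne0$ has exactly one incident edge.

**Lemma 13.** *In the triangle, $|f|\ge\sigma$ outside the terminal boxes.*

*Proof.* Every difference $x-a_i$, $x-b_i$, $y-j$, $y-c_j$, $b_i-a_i$ and $c_j-j$ has absolute value at most $\Lambda$.

We first locate the points where $|R|<\gamma$. Such a point lies in a row $i$ with an outgoing edge, and has $\chi=\chi(y)>0$. Suppose $\chi<1$. If $\chi\le1/(2+2\Lambda^2)$, then $\operatorname{Re}R\ge1/2$. Otherwise $|\operatorname{Im}R|\ge\chi/(8\Lambda)\ge\gamma$. So $\chi=1$.

Since $\gamma<1/64$, the coordinate $x$ is then within $1/8$ of $a_i$ or $b_i$. The point therefore lies in the box at $(b_i,i)$, or in the box at $(i,i)$ with $i\ne0$. Similarly, $|C|<\gamma$ only in the boxes at $(j,j)$ and $(j,c_j)$, where $j$ has a predecessor. Outside all these boxes, $|f|\ge\gamma^2-\delta=\delta$.

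It remains to consider the box at $(j,i)$ for an edge $i\to j$, and the box at $(i,i)$ for a vertex with two edges. Let $(\xi,\zeta)$ be the offset from the center. In either box,
$$R=\alpha\xi+\mathbf i\beta\zeta,\qquad C=\alpha'\zeta+\mathbf i\beta'\xi,$$
with the following coefficients.

| Center | $\alpha$ | $\Lambda\beta$ | $\alpha'$ | $\Lambda\beta'$ |
|---|---|---|---|---|
| $(j,i)$ | $x-a_i$ | $j-a_i$ | $y-j$ | $i-j$ |
| $(i,i)$ | $x-b_i$ | $b_i-i$ | $y-c_i$ | $c_i-i$ |

The four coefficients have absolute values in $[1/\Lambda,\Lambda]$. In the first row, $\alpha\beta$ and $\alpha'\beta'$ are both positive. In the second, both are negative. So $\alpha\beta'$ and $\beta\alpha'$ have the same sign, and
$$|\operatorname{Im}RC|=|\alpha\beta'\xi^2+\beta\alpha'\zeta^2|\ge\frac{\xi^2+\zeta^2}{\Lambda^2},$$
$$|\operatorname{Re}RC|=|(\alpha\alpha'-\beta\beta')\xi\zeta|\le\Lambda^2(\xi^2+\zeta^2)\le\Lambda^4\,|\operatorname{Im}RC| .$$
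It follows that $\delta\le|f|+|\operatorname{Re}RC|\le(1+\Lambda^4)|f|$, so $|f|\ge\sigma$. □

### 5.3 THE HUB

Define the *ideal payoffs* of actions $0,1,2$ to be $\operatorname{Re}f$, $-\operatorname{Im}f$ and $\operatorname{Im}f$.

**Lemma 14.** *If every action in the hub's support is within $\theta=\sigma/10$ of the best ideal payoff, then $(x,y)$ lies in a terminal box.*

*Proof.* With full support, $|\operatorname{Im}f|\le\theta/2$ and $|\operatorname{Re}f|\le3\theta/2$. Hence $|f|<\sigma$, and Lemma 13 applies.

Otherwise $(x,y)$ lies on the boundary of the triangle. Call the part of the two slanted sides with $|y|<1/2$ the *tip*. At any other boundary point, one of $R,C$ equals $1$. The other either equals $1$ or has its two roots on the same side of the point, at distance at least 1. Thus $\operatorname{Re}f\ge1$ and $|\operatorname{Im}f|\le1/4$. Only action $0$ can then be in the support. That places the hub at $(-D,0)$, which is in the tip, a contradiction.

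In the tip, $f=R+\delta$. At $y=0$ the hub plays only action $0$, whose payoff is below $-1$ while the others pay $0$. This is impossible.

For $y>0$ the support is $\{0,1\}$ and $\operatorname{Im}f\ge0$. Comparing action $1$ with action $2$ gives $\operatorname{Im}f\le\theta/2$. Comparing actions $0$ and $1$ then gives $|\operatorname{Re}f|\le3\theta/2$. So $|f|<\sigma$, contradicting Lemma 13. The case $y<0$ is symmetric. □

**Theorem 2.** *Consider graphical games on trees of bounded pathwidth in which one player has three actions and degree twelve, and every other player has two actions and degree at most three. Computing an exact MSNE is PPAD-hard. Computing an $\varepsilon$-well-supported equilibrium, with $\varepsilon>0$ given in binary, is PPAD-complete.*

*Proof.* Start from an instance of Lemma 11. For each of the twelve functions in Lemma 12, attach the module of Lemma 10 to the hub, with input $x$ or $y$. Both inputs are affine in the hub's mixed strategy, so the gains of the module roots are valid.

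Give the hub the payoffs $\operatorname{Re}f$, $-\operatorname{Im}f$ and $\operatorname{Im}f$, with each of the twelve functions replaced by the output of its module. These expressions are multilinear in the neighbors' strategies, so they are the expected payoffs of a table of constant size. The game has polynomial description length, and the degree and pathwidth bounds follow from Section 4.

Choose $\eta$ so that errors of $\eta$ in the outputs change each hub payoff by at most $\sigma/40$. Choose $\varepsilon\le\sigma/20$ small enough for all twelve modules. Both numbers have polynomially many bits.

In any $\varepsilon$-well-supported equilibrium, and in particular in any exact MSNE, the hypothesis of Lemma 14 holds. Rounding $x$ to the nearest integer then solves the End-of-Line instance. Only $O(\log N)$ bits of the hub's strategy are needed, so the conclusion does not depend on exact equilibria being rational. Membership of the approximate problem in PPAD was recalled in Section 2. □

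## 6 CONCLUSION

We have examined the hub of a tree in two settings. With two actions and succinct breakpoint policies, reconciling the spokes is in CLS, and so is the Jordan curve problem. With a third action at the hub alone, the problem is PPAD-hard, although each spoke only evaluates a function of one variable.

The complexity of explicit trees in which every player has two actions remains open. Theorem 1 restricts how a hardness proof could proceed. Unless PPAD ⊆ PLS, no PPAD-hardness reduction can produce trees for which succinct breakpoint policies into a single node are computable in polynomial time. In the other direction, an upper bound would need to extend the anchored search to policies that are themselves produced by combining several spokes.

## References

A. Adler, C. Daskalakis, and E. D. Demaine. The complexity of Hex and the Jordan curve theorem. *ICALP*, 2016.

S. R. Buss and J. Krajíček. An application of Boolean complexity to separation problems in bounded arithmetic. *Proceedings of the London Mathematical Society*, 69, 1994.

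X. Chen and X. Deng. On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, 410, 2009.

C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39, 2009.

A. Deligkas, J. Fearnley, and R. Savani. Tree polymatrix games are PPAD-hard. *ICALP*, 2020. Full version: arXiv:2002.12119.

E. Elkind, L. A. Goldberg, and P. W. Goldberg. Nash equilibria in graphical games on trees revisited. *ACM EC*, 2006.

J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, 70, 2023.

J. E. Goodman, J. Pach, and C. K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. *American Mathematical Monthly*, 96, 1989.

A. Hollender, G. Maystre, and K. Risse. On cutting cakes and crossing curves. arXiv:2606.13980, 2026.

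M. Kearns, M. L. Littman, and S. Singh. Graphical models for game theory. *UAI*, 2001.

M. L. Littman, M. Kearns, and S. Singh. An efficient, exact algorithm for solving tree-structured graphical games. *NIPS*, 2001.

E. D. Lucca, M. T. Irfan, and L. E. Ortiz. Computing exact Nash equilibria in graphical games: A geometric approach to paths, stars, and caterpillars. *UAI*, 2026.

P. Nguyen and S. Cook. The complexity of proving the discrete Jordan curve theorem. *ACM Transactions on Computational Logic*, 13, 2012.

C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48, 1994.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
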